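# The Exact Cost of Binary Summation under Group Shuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

In the group shuffle model of Abouei and Canonne, $n$ users form $k$ groups of $m=n/k$ users, and each group has its own shuffler. For binary summation, they proved that the optimal mean squared error (MSE) is $O_\varepsilon(k)$ and $\Omega(k/\varepsilon^2)$. Later shuffle protocols match this lower bound up to a constant factor.

We determine the constant. Under pure privacy, for every $m$ and $\varepsilon$, the optimal MSE as $k\to\infty$ is
$$(1-o(1))\cdot\frac{k\alpha}{(1-\alpha)^2}\left(2-\frac{\alpha^{\lfloor m/2\rfloor}+\alpha^{\lceil m/2\rceil}}{1+\alpha}\right),\qquad \alpha=e^{-\varepsilon}.$$
For unbiased protocols, we find the exact optimal variance for every $k$ and at every input. Under approximate privacy, we find the order of the optimal MSE for all parameters, which is $\min\{n^2,k/(\varepsilon^2+\delta^2+\delta/m)\}$ when $\varepsilon\le1$ and $\delta\le1/2$. We also find its leading constant whenever $\varepsilon=O(1)$, $\delta=o(\varepsilon)$, and the MSE is $o(n^2)$. All our lower bounds hold even if each group has a trusted curator and the curators interact publicly.

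## 1 Introduction

The accuracy achievable under differential privacy (DP) [13] depends on whom the users trust. To sum $n$ bits with $\varepsilon\le1$, a trusted curator needs MSE $O(1/\varepsilon^2)$. In the local model, where nobody is trusted, the MSE grows like $n/\varepsilon^2$ [25, 5, 10]. The shuffle model [8, 11] recovers the accuracy of a curator from one anonymous channel shared by all users.

Abouei and Canonne [1] proposed the *group shuffle* model for populations which cannot agree on one such channel. Their main result concerns binary summation. Running the protocol of [15] in each of the $k$ groups gives MSE $O(k\log(1/\varepsilon)/\varepsilon^3)$ for small $\varepsilon$, and a reduction to the local model gives the lower bound $\Omega(k/\varepsilon^2)$ [1, Corollary 5 and Theorem 6].

Since then, Cheu and Yan [12] and Ghazi, Kumar and Manurangsi [16] have given pure shuffle protocols whose MSE approaches the variance of discrete Laplace noise. Combined with the conversion of [1], the rescaled protocol of [16] gives MSE close to $2ke^{-\varepsilon}/(1-e^{-\varepsilon})^2$. This is twice the error of randomized response when $m=1$, so it cannot always be optimal. The reduction of [1] cannot locate the optimum either, because it keeps only one user per group. We determine how the optimal error depends on the group size, in its leading constant and, when $\delta>0$, in its order.

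The closest exact results concern the two ends of the model. For a single curator, Ghosh, Roughgarden and Sundararajan [17] showed that a post-processed geometric mechanism is optimal for every prior and every monotone loss. Their optimal estimators are biased in general, and biases add up across groups. Under approximate DP, truncated Laplace noise is asymptotically optimal among additive noises in high-privacy regimes [14]. For parties holding one bit each, Kairouz, Oh and Viswanath [21] showed that randomized response is optimal even with interaction, so we claim no novelty for $m=1$.

Exact optima are also known for unbiased mean estimation in the local model [2, 23], for unbiased post-processing of a fixed discrete Laplace release [18], and for single-message counting with one shuffler [24]. For several curators with many records each, van Trees arguments give statistical rates, without sharp constants [9].

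**Organization.** Section 2 recalls the model. Section 3 relates it to the central model through two general lemmas. Section 4 states our results on binary summation, and Section 5 lists what remains open. Complete proofs are in the appendices.

## 2 The model

There are $n=km$ users, each holding a bit. We write $x^{(j)}\in\{0,1\}^m$ for the input of group $j$, and $s_j$ for its sum. As in [1], a protocol has three components:

- a *randomizer*, which maps a user's bit and a public random string to a multiset of messages;
- $k$ independent *shufflers*, each permuting the messages of one group;
- an *analyzer*, which sees the public string and the $k$ shuffled lists, and outputs an estimate $\hat S$ of $\sum_js_j$.

The protocol is $(\varepsilon,\delta)$-*group shuffle private* if the tuple of lists is $(\varepsilon,\delta)$-DP for every value of the public string. It suffices that each list be private, since the other lists are independent of it and do not depend on that group's input [1, Lemma 1].

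Throughout, $\varepsilon>0$ and $0\le\delta<1$. Let $R^*=R^*(k,m,\varepsilon,\delta)$ be the infimum, over such protocols, of the worst-case MSE. Our lower bounds hold for a larger class.

**Definition 1** ($k$-party protocol)**.** *A* $k$-party protocol *produces a transcript $T$, which includes $\hat S$, and whose density on input $x$ has the form*
$$p_x(T)=\prod_{j=1}^kf_j(x^{(j)},T)\tag{1}$$
*with respect to a measure not depending on $x$. It is* $(\varepsilon,\delta)$-private *if $x\mapsto T$ is $(\varepsilon,\delta)$-DP.*

**Remark 1.** *Equation (1) is the usual rectangle property. It holds for group shuffle protocols, even if different users have different randomizers. It also holds when each group gives its bits to a curator and the curators converse in public for any number of rounds, since each message contributes a factor involving only its sender's input.*

We will use the notation
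$$\alpha=e^{-\varepsilon},\qquad h=\frac{\alpha}{1-\alpha},\qquad \kappa=\frac{\alpha}{(1-\alpha)^2},\qquad \tau=\delta+(1-\delta)\tanh\frac\varepsilon2 .$$
The discrete Laplace distribution $\mathrm{DLap}(\varepsilon)$ gives mass $\frac{1-\alpha}{1+\alpha}\alpha^{|i|}$ to each integer $i$, and has variance $2\kappa$.

## 3 Relation to Central DP

**Lower bounds from a single group.** An analyzer can tolerate some bias on one group, but not the same bias on all $k$ groups. We therefore study a one-group problem in which bias carries a price. A *chain of length $d$* is a sequence of distributions $P_0,\dots,P_d$ in which consecutive ones are $(\varepsilon,\delta)$-indistinguishable. We write $\mathbb E_s$ for expectation under $P_s$.

**Definition 2** (Certificate)**.** *Let $\mu$ be a probability vector on $\{0,\dots,d\}$, and let $\lambda\in\mathbb R^{d+1}$ have sum zero. The pair $(\mu,\lambda)$ is an* $(\varepsilon,\delta)$-certificate *of length $d$, value $v$ and norm $L=\|\lambda\|_1$ if, for every chain of length $d$ and every bounded statistic $Y$,*
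$$\Phi(\mu,\lambda):=\sum_s\mu_s\,\mathbb E_s(Y-s)^2-2\sum_s\lambda_s\,\mathbb E_s(Y-s)\ \ge\ v .$$

**Lemma 1.** *Suppose there is an $(\varepsilon,\delta)$-certificate of length at most $m$, value $v$ and norm $L$. Then, for all $\eta\in(0,1)$, every $(\varepsilon,\delta)$-private $k$-party protocol has worst-case MSE at least*
$$(1-\eta)kv-\pi^2L^2/\eta^2 .$$

The last term does not grow with $k$, so the lemma preserves leading constants. Its proof uses the differential inequality method of Hodges and Lehmann [19].

**Conversion from the central model.** For $\delta>0$, we use the Tulap distribution of Awan and Slavković [3]. Let $N_0$ be the sum of a $\mathrm{DLap}(\varepsilon)$ variable and an independent uniform variable on $(-\frac12,\frac12)$. Define $w\in(\frac12,\infty]$ by
$$\Pr[|N_0|\ge w]=q:=\frac{2\delta\alpha}{1-\alpha+2\delta\alpha}.$$
Then $\mathrm{Tulap}(\varepsilon,\delta)$ is the law of $N_0$ conditioned on $|N_0|<w$.

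**Lemma 2.** *Let $\delta>0$, and let $N_1,\dots,N_k$ be independent $\mathrm{Tulap}(\varepsilon,\delta)$ variables. Then $R^*$ is at most the worst-case MSE of any estimator based on $(s_1+N_1,\dots,s_k+N_k)$.*

Far more general simulations by shuffling are known [7]. We give a short direct proof of the case we need.

## 4 The case of binary summation

For a group with sum $s$, let $G$ be $s+\mathrm{DLap}(\varepsilon)$ clamped to $\{0,\dots,m\}$. This is the truncated geometric mechanism of [17]. Define
$$\psi(0)=-h,\qquad \psi(m)=m+h,\qquad \psi(y)=y\quad(0<y<m).$$
The events $G=0$ and $G=m$ have probabilities $\alpha^s/(1+\alpha)$ and $\alpha^{m-s}/(1+\alpha)$. On each of them, the overshoot removed by clamping is geometric, with mean $h$ and variance $\kappa$. Hence $\psi(G)$ is the conditional mean of the unclamped value given $G$. It is therefore unbiased, and its variance is
$$v_m(s):=\kappa\left(2-\frac{\alpha^s+\alpha^{m-s}}{1+\alpha}\right)\in[\kappa,2\kappa].\tag{2}$$
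Let $V:=\max_sv_m(s)=v_m(\lfloor m/2\rfloor)$. Our main theorem says that this estimator cannot be improved, even by changing the mechanism.

**Theorem 3.** *Let $\delta=0$. The following hold for all $k,m\ge1$ and $\varepsilon>0$.*

*(a) For every $\rho>0$, there is an unbiased $(\varepsilon,0)$-group shuffle private protocol with variance at most $(1+\rho)\sum_jv_m(s_j)$ on every input. Each user sends $O_{\varepsilon,\rho}(\log 2m)$ single-bit messages in expectation.*

*(b) Every unbiased $(\varepsilon,0)$-private $k$-party protocol has variance at least $\sum_jv_m(s_j)$ on every input.*

*(c) With no restriction on bias,*
$$kV\left(1-27(V/k)^{1/3}\right)\ \le\ R^*\ \le\ kV .$$

*Proof idea.* For (a), we combine the randomizer of [16] with $\psi$. For the geometric mechanism, each indicator $\mathbf 1\{G\ge j\}$ is a linear combination of likelihood ratios. For any other private mechanism, the same combination has the same mean and still lies in $[0,1]$. Nested indicators have the largest covariances among such variables. A bound in the style of Barankin [4] then gives (b), and Lemma 1 gives (c). □

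For example, at $\varepsilon=1$ the optimal MSE per group tends to about $0.921$, $1.346$, $1.503$ and $1.659$ for $m=1,2,3,4$. As $m$ grows, it increases to $2\kappa\approx1.841$.

We now turn to approximate privacy, where the group size affects even the order of the error.

**Theorem 4.** *For all $k,m,\varepsilon,\delta$, with absolute implied constants,*
$$R^*=\Theta\left(\min\left\{n^2,\ \frac{k(1-\tau)}{\tau^2+\delta/m}\right\}\right).$$
*In particular, if $\varepsilon\le1$ and $\delta\le\frac12$, then $R^*=\Theta\big(\min\{n^2,\,k/(\varepsilon^2+\delta^2+\delta/m)\}\big)$.*

**Remark 2.** *The bound $\Omega(k/\varepsilon^2)$ of [1, Theorem 6] is stated without conditions, but it needs some. For $\varepsilon\le1$ and $\delta\le\frac12$, it holds exactly when $k/\varepsilon^2=O(n^2)$ and $\delta=O(\min\{\varepsilon,m\varepsilon^2\})$.*

Our last theorem gives leading constants when all four parameters vary. For $N\sim\mathrm{Tulap}(\varepsilon,\delta)$, let
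$$\sigma^2:=\mathbb E\,\mathrm{Var}(N\mid N\bmod 1),$$
which equals $2\kappa$ when $\delta=0$.

**Theorem 5.** *(a) For an absolute constant $C$ and all $k,m,\varepsilon,\delta$,*
$$k\sigma^2\left(1-\frac{C}{(m\tau)^2}\right)\le R^*\le k\sigma^2 .$$

*(b) Let $V_\delta:=(1/V+4\delta/m)^{-1}$. Consider any sequence of parameters with $\varepsilon=O(1)$ and $kV_\delta=o(n^2)$, along which either $\delta=o(\varepsilon)$ or $m(\varepsilon+\delta)=o(1)$. Then*
$$R^*=(1+o(1))\,kV_\delta .$$

*Proof idea.* For large groups, we compare an arbitrary chain with Tulap noise under a smooth prior. For small groups, a two-point prior is asymptotically optimal. In between, we smooth the certificate behind Theorem 3 and show that it tolerates a small $\delta$. □

All lower bounds on $R^*$ in this section also hold for $k$-party protocols.

## 5 Discussion and future work

We determined the optimal error of binary summation in the group shuffle model, up to absolute constants for all parameters, and with its leading constant in the usual regime $\delta\ll\varepsilon$. Abouei and Canonne asked whether giving each group its own randomizer can help. By Remark 1, it improves neither the order of the error nor any of these constants. Some questions remain.

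- What is $\lim_k R^*/k$ for fixed $m\ge2$, $\varepsilon$ and $\delta>0$? In general, our results give only the order of $R^*$ in this case.
- The protocol behind Lemma 2 uses a very large number of messages. Can its accuracy be reached efficiently?
- Can the message bound in Theorem 3(a) hold in the worst case, as in [1, Corollary 5], and not only in expectation?

# Appendices

## A Proof of Lemma 1

We first record an identity. If $\lambda_s=\mu_sb(s)$ for all $s$, and $S\sim\mu$, then completing the square gives
$$\Phi(\mu,\lambda)=\mathbb E\big(Y-S-b(S)\big)^2-\mathbb E\,b(S)^2.\tag{3}$$

*Proof.* Let the protocol have worst-case MSE $R<\infty$. Suppose first that $L>0$. For $|\theta|\le\eta/L$, define the probability vector
$$\mu_\theta=(1-\eta)\mu+\eta|\lambda|/L+\theta(1-\eta)\lambda .$$
It satisfies $\mu_\theta\ge(1-\eta)\mu+\eta^2|\lambda|/L$, so its support contains that of $\lambda$. Put $b=(1-\eta)\lambda/\mu_\theta$ on this support. The function $b$ has mean zero under $\mu_\theta$.

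Draw $S_1,\dots,S_k$ independently from $\mu_\theta$, and give group $j$ the input $1^{S_j}0^{m-S_j}$. Let $X_j=S_j+b(S_j)$. The laws of $T$ obtained by fixing $S_j=s$ form a chain, because indistinguishability is preserved by mixing over the other groups. Applying (3) to $Y=\mathbb E[X_j\mid T]$, we get
$$\mathbb E\,\mathrm{Var}(X_j\mid T)-\mathbb E\,b(S_j)^2=\Phi\big(\mu_\theta,(1-\eta)\lambda\big)\ge(1-\eta)\Phi(\mu,\lambda)\ge(1-\eta)v.\tag{4}$$

Let $\Delta=\hat S-\sum_jS_j$, $B=\sum_jb(S_j)$ and $\beta(\theta)=\mathbb E\Delta$. The function $\beta$ is a polynomial, and differentiating the product prior gives $\beta'=\mathbb E[\Delta B]$. Hence
$$\mathbb E(\Delta-B)^2\le R-2\beta'+\sum_j\mathbb E\,b(S_j)^2 .$$
On the other hand, $\Delta-B=\hat S-\sum_jX_j$ has mean $\beta$. By (1), the $X_j$ are independent given $T$. Thus
$$\mathbb E(\Delta-B)^2\ge\beta^2+\sum_j\mathbb E\,\mathrm{Var}(X_j\mid T).$$
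Together with (4), these bounds give $2\beta'+\beta^2\le-D$, where $D=(1-\eta)kv-R$.

If $D\le0$ we are done. Otherwise, $\arctan(\beta/\sqrt D)$ has derivative at most $-\sqrt D/2$ on an interval of length $2\eta/L$. Since the range of $\arctan$ has length $\pi$, we get $D\le\pi^2L^2/\eta^2$.

If $L=0$, use the prior $\mu$ and $b=0$. Then $R\ge\sum_j\mathbb E\,\mathrm{Var}(S_j\mid T)\ge kv$, and $R\ge0$ covers the case $v<0$. □

## B Relation to central mechanisms

### B.1 Some notes on the Tulap distribution

Let $[z]$ be the integer nearest to $z$. A variable $N\sim\mathrm{Tulap}(\varepsilon,\delta)$ has density $\tau\alpha^{|[z]|}$ on $(-w,w)$. On this interval its distribution function is $F=(F_0-q/2)/(1-q)$, where $F_0$ is that of $N_0$. We have $F_0(z+1)=e^\varepsilon F_0(z)$ for $z\le-\frac12$. By the choice of $q$ and by symmetry,
$$\begin{aligned}F(z+1)&=e^\varepsilon F(z)+\delta&&(-w\le z\le-\tfrac12),\\ 1-F(z)&=e^\varepsilon\big(1-F(z+1)\big)+\delta&&(-\tfrac12\le z\le w-1).\end{aligned}\tag{5}$$
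The densities of $N$ and $N+1$ are within a factor $e^\varepsilon$ where both are positive, and by (5) each has mass $\delta$ elsewhere. So releasing $s+N$ is $(\varepsilon,\delta)$-DP.

Write $K=[N]$ and $U=N-K$, so that $\sigma^2=\mathbb E\,\mathrm{Var}(K\mid U)$. We claim that
$$\frac{1-\tau}{24\tau^2}\le\sigma^2\le\frac{2(1-\tau)}{\tau^2},\qquad \mathbb EK^4\le\frac{24(1-\tau)}{\tau^4}.\tag{6}$$

For the upper bounds, note that $\Pr[|K|\ge1]=1-\tau$. By (5), each further tail probability is at most $\alpha(1-\delta)\le1-\tau$ times the previous one. Hence $\Pr[|K|\ge j]\le(1-\tau)^j$, and the bounds follow from the moments of the geometric distribution.

For the lower bound, add a fresh uniform variable on $(-\frac12,\frac12)$ to $K$. The sum has density at most $\tau$, and so has second moment at least $1/(12\tau^2)$. Thus $\mathbb EK^2\ge(1-\tau^2)/(12\tau^2)$. Given $U$, the law of $K$ is symmetric except for at most one unmatched endpoint, whose probability is at most $\frac12$. Therefore $\mathbb E[K\mid U]^2\le\frac12\mathbb E[K^2\mid U]$, and $\sigma^2\ge\frac12\mathbb EK^2$. This proves (6).

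### B.2 Proof of Lemma 2

We first recall the split-and-mix protocol.

**Theorem 6** (Qualitative form of [20])**.** *For all $m,Q$ and $\xi>0$, there is an $r$ with the following property. If $m$ users each split an element of $\mathbb Z_Q$ into $r$ uniformly random additive shares, then any two inputs with the same sum yield shuffled shares within total variation distance $\xi$.*

*Proof of Lemma 2.* We may assume that the estimator takes values in $[0,n]$. A change of $\xi$ in total variation in each of its $k$ arguments then changes its MSE by at most $kn^2\xi$.

Choose $\delta'\in(0,\delta)$ and a positive integer $M$. Let $N'$ be a $\mathrm{Tulap}(\varepsilon,\delta')$ variable rounded down to a multiple of $1/M$. It has finite support, and $s+N'$ is $(\varepsilon,\delta')$-DP by post-processing. Adding an independent uniform variable on $[0,1/M)$ to $N'$ gives a law arbitrarily close to $\mathrm{Tulap}(\varepsilon,\delta)$ in total variation, once $\delta'$ is close to $\delta$ and $M$ is large.

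Within a group, user $i$ draws a copy $N_i'$ of $N'$ and a uniform label $a_i\in\{1,\dots,H\}$, and sends the label. For each $m$-element set $A\subseteq\{1,\dots,H\}$, the group runs Theorem 6 with shares tagged by $A$. If $a_i\notin A$, user $i$ contributes a fresh uniform element of $\mathbb Z_Q$. Otherwise, the user contributes
$$Mx_i+MN_i'\cdot\mathbf 1\{a_i=\min A\}.$$
We take $Q$ large enough that $M(s+N')$ is determined by its residue.

With probability at least $1-m^2/H$, the labels are distinct and form a set $A^*$, which the analyzer sees. The sum tagged $A^*$ is then distributed as $M(s+N')$, and all other sums are independent and uniform.

So, for any $\xi>0$, taking $H$ and then $r$ large makes the shuffler's output $\xi$-close to a randomized function of $s+N'$ from which $s+N'$ can be read. This output is $(\varepsilon,\delta'+(1+e^\varepsilon)\xi)$-DP, hence $(\varepsilon,\delta)$-DP for small $\xi$. The analyzer reads off each group's value, adds the uniform variable, and applies the estimator. Its MSE is arbitrarily close to that of the estimator. □

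## C Complete proofs for binary summation

### C.1 Proof of Theorem 3

We use the following randomizer of Ghazi, Kumar and Manurangsi.

**Theorem 7** ([16, Algorithm 1, Condition 7 and Lemma 8])**.** *Let $0<\varepsilon'<\varepsilon$ and $p\in(0,1)$. Let the positive integer $r$ and the real $\Gamma$ satisfy*
$$r\ge\frac{2}{\varepsilon-\varepsilon'}\ln\frac1{(e^\varepsilon-1)p},\qquad\Gamma\ge\frac{e^{\varepsilon-\varepsilon'}\,r}{1-e^{(\varepsilon'-\varepsilon)/2}}.$$
*With probability $1-p$, a user with bit $x$ sends $r+x$ copies of $+1$ and $r$ copies of $-1$. In all cases, the user also sends $z^++z$ copies of $+1$ and $z^-+z$ copies of $-1$. Here $z^\pm\sim\mathrm{NB}(1/m,1-e^{-\varepsilon'})$ are negative binomial, $z\sim\mathrm{Poi}(\Gamma/m)$, and all choices are independent. Then the shuffled messages of $m$ users are $(\varepsilon,0)$-DP.*

*Proof of Theorem 3(a).* Let primes denote quantities defined with $\varepsilon'$ in place of $\varepsilon$. The messages of a group with sum $s$ add up to $B+\mathrm{DLap}(\varepsilon')$, where $B\sim\mathrm{Bin}(s,1-p)$ is independent of the noise. The analyzer clamps this to $\{0,\dots,m\}$, applies $\psi'$, divides by $1-p$, and sums over the groups. Each group's estimate is unbiased, with variance
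$$\frac{\mathbb E\,v_m'(B)+sp(1-p)}{(1-p)^2}\le\frac{v'_m(s)+mp(2\kappa'+1)}{(1-p)^2}.$$
Since $\alpha'>\alpha$ and $\alpha^s+\alpha^{m-s}\le1+\alpha$, equation (2) gives $v_m'(s)\le(\kappa'/\kappa)(1+\alpha'-\alpha)v_m(s)$. Also $v_m(s)\ge\kappa$. So the variance is at most $(1+\rho)v_m(s)$ for $p=c/m$ and suitable $\varepsilon',c$ depending only on $\varepsilon,\rho$. We can take $r,\Gamma=O_{\varepsilon,\rho}(\log2m)$, which gives the message bound. □

The lower bounds rest on the next lemma. Moments involving $G$ refer to the truncated geometric mechanism at input $a$.

**Lemma 8.** *Let $a\in\{0,\dots,m\}$, let $c_1,\dots,c_m\ge0$ and $c_0=c_{m+1}=0$, and put $\varphi(y)=\sum_{j\le y}c_j$. Define $\lambda$ by $\sum_s\lambda_s=0$ and*
$$\lambda_s=\frac{\alpha^{s-a}(c_s-\alpha^2c_{s+1})}{1-\alpha^2}\quad(s>a),\qquad\lambda_s=-\frac{\alpha^{a-s}(c_{s+1}-\alpha^2c_s)}{1-\alpha^2}\quad(s<a).$$
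*Then $\sum_ss\lambda_s=\mathrm{Cov}(\varphi(G),\psi(G))$. Moreover, for every $(\varepsilon,0)$-chain of length $m$, the variable $\Lambda=\sum_s\lambda_s\,dP_s/dP_a$ satisfies $\mathbb E_a\Lambda=0$ and $\mathbb E_a\Lambda^2\le\mathrm{Var}\,\varphi(G)$.*

*Proof.* Let $\ell_s=dP_s/dP_a$. For $1\le j\le m$, define
$$u_j=\frac{\alpha^{j-a}(\ell_j-\alpha\ell_{j-1})}{1-\alpha^2}\quad(j>a),\qquad u_j=1-\frac{\alpha^{a-j+1}(\ell_{j-1}-\alpha\ell_j)}{1-\alpha^2}\quad(j\le a).$$
Privacy gives $\alpha\ell_{j-1}\le\ell_j\le\ell_{j-1}/\alpha$, and $\ell_a=1$. For $j>a$, it follows that $0\le u_j\le\alpha^{j-1-a}\ell_{j-1}\le1$. For $j\le a$, it follows that $0\le1-u_j\le\alpha^{a-j}\ell_j\le1$.

Since every $\ell_s$ has mean one, $\mathbb E_au_j$ equals $\alpha^{j-a}/(1+\alpha)$ for $j>a$, and $1-\alpha^{a-j+1}/(1+\alpha)$ for $j\le a$. In both cases this is $g_j:=\Pr[G\ge j]$.

We have $\Lambda=\sum_jc_j(u_j-g_j)$, because both sides have mean zero and the same coefficient of $\ell_s$ for $s\ne a$. As $u_iu_j\le\min\{u_i,u_j\}$,
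$$\mathrm{Cov}_a(u_i,u_j)\le\min\{g_i,g_j\}-g_ig_j=\mathrm{Cov}\big(\mathbf 1\{G\ge i\},\mathbf 1\{G\ge j\}\big).$$
Multiplying by $c_ic_j\ge0$ and summing gives $\mathbb E_a\Lambda^2\le\mathrm{Var}\,\varphi(G)$.

Finally, take the chain to be the truncated geometric mechanism itself. There $\ell_j/\ell_{j-1}$ equals $1/\alpha$ if $G\ge j$, and $\alpha$ otherwise. Hence $u_j=\mathbf 1\{G\ge j\}$ and $\Lambda=\varphi(G)-\mathbb E_a\varphi(G)$. Since $\psi(G)$ is unbiased,
$$\sum_ss\lambda_s=\sum_s\lambda_s\mathbb E_s\psi(G)=\mathbb E_a[\Lambda\psi(G)]=\mathrm{Cov}(\varphi(G),\psi(G)).\qquad\square$$

*Proof of Theorem 3(b).* Fix an input $x$ at which the variance is finite. For each group $j$, choose a path from $0^m$ to $1^m$ which flips one zero at a time and passes through $x^{(j)}$. Moving group $j$ along this path, with the others fixed, gives a chain of transcripts. Apply Lemma 8 to it with $a=s_j$ and $\varphi=\psi+h$, and call the resulting variable $\Lambda_j$. Then $\mathbb E_x\Lambda_j^2\le v_m(s_j)$. Unbiasedness gives $\mathbb E_x[\hat S\Lambda_j]=\sum_ss\lambda_s=v_m(s_j)$.

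Let $i\neq j$. By (1), the product of a likelihood ratio for changing group $i$ and one for changing group $j$ is the likelihood ratio for making both changes. Under pure privacy all transcript laws are mutually absolutely continuous, so this product has mean one. The coefficients of each $\Lambda_j$ sum to zero, and hence $\mathbb E_x[\Lambda_i\Lambda_j]=0$. With $\Lambda=\sum_j\Lambda_j$, we conclude that
$$\mathrm{Var}_x\hat S\ge2\,\mathbb E_x[\hat S\Lambda]-\mathbb E_x\Lambda^2\ge\sum_jv_m(s_j).\qquad\square$$

**Lemma 9.** *For every integer $1\le r\le m$, there is an $(\varepsilon,0)$-certificate of length $m$, value $(1-\varepsilon(r-1))V$, and norm at most $8h(1+2h/r)$.*

*Proof.* Let $\mu$ be the point mass at $a=\lfloor m/2\rfloor$. Take $\lambda$ from Lemma 8 with
$$c_j=1+\frac hr\big(\mathbf 1\{j\le r\}+\mathbf 1\{j>m-r\}\big)\qquad(1\le j\le m).$$
Then
$$\begin{aligned}\Phi(\mu,\lambda)&=\mathbb E_a\big[(Y-a)^2-2(Y-a)\Lambda\big]+2\sum_ss\lambda_s\\&\ge-\mathrm{Var}\,\varphi(G)+2\,\mathrm{Cov}(\varphi(G),\psi(G))=V-\mathrm{Var}\big(\varphi(G)-\psi(G)\big).\end{aligned}$$
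The function $\varphi-h-\psi$ vanishes at $0$ and $m$. At an interior point $y$, it equals $h(1-\frac{m-y}r)_+-h(1-\frac yr)_+$. It is thus bounded by $h$ in absolute value, and is nonzero on at most $2(r-1)$ interior points. Each has probability at most $\tanh(\varepsilon/2)\le\varepsilon/2$. Since $h^2\le\kappa\le V$, the value is as claimed.

Let $c^*=1+2h/r$. Then $c_j\le c^*$ and $\sum_{s=0}^m|c_s-c_{s+1}|\le2c^*$. For $s\neq a$,
$$|\lambda_s|\le\alpha^{|s-a|}\left(\frac{|c_s-c_{s+1}|}{1-\alpha^2}+c^*\right).$$
So $\sum_{s\ne a}|\lambda_s|\le4hc^*$, and $\|\lambda\|_1\le8hc^*$. □

*Proof of Theorem 3(c).* The upper bound follows from (a). Lemma 9 with $r=1$ gives value $V$ and norm at most $8(1+\alpha)\kappa\le16V$. Apply Lemma 1 with $\eta=14(V/k)^{1/3}$, and note that $14+256\pi^2/196<27$. If $\eta\ge1$, the claimed bound is negative and there is nothing to prove. □

### C.2 Large groups and proof of Theorem 5(a)

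The first step below is a quantile comparison in the spirit of Lehmann [22]. The second uses the squared-cosine prior familiar from bounded mean estimation [6].

**Lemma 10.** *For an absolute constant $C$ and every $d\ge1$, there is an $(\varepsilon,\delta)$-certificate of length $d$, norm $0$, and value $\sigma^2(1-C/(d\tau)^2)$.*

*Proof.* Let $S\sim\mu$ be independent of $N=K+U$, and let $Z=S+N$. We first show that, for every prior, chain and bounded statistic,
$$\mathbb E(Y-S)^2\ge\mathbb E\,\mathrm{Var}(S\mid Z).\tag{7}$$
Write $D_s(y)=P_s(Y\le y)$. For $|z-s|<w$, let $g_s(z)=\inf\{y:D_s(y)\ge F(z-s)\}$. Then $g_s(s+N)$ has the law of $Y$ under $P_s$.

Suppose that $g_s(z)$ and $g_{s+1}(z)$ are both defined. Put $y=g_s(z)$ and $\zeta=z-s-1$, so that $D_s(y)\ge F(\zeta+1)$. By privacy and (5),
$$\begin{aligned}D_{s+1}(y)&\ge\alpha(D_s(y)-\delta)\ge F(\zeta)&&\text{if }\zeta\le-\tfrac12,\\1-D_{s+1}(y)&\le e^\varepsilon(1-D_s(y))+\delta\le1-F(\zeta)&&\text{if }\zeta\ge-\tfrac12.\end{aligned}$$
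In both cases $g_{s+1}(z)\le g_s(z)$. So, for fixed $z$, the map $s\mapsto s-g_s(z)$ increases by at least one at each step. Conditionally on $Z=z$, the variance of $S-g_S(z)$ is therefore at least that of $S$. This proves (7).

Now take $\mu_s=a_s^2$, where $a_s=\sqrt{\frac2{d+2}}\sin\frac{\pi(s+1)}{d+2}$ for $0\le s\le d$, and $a_s=0$ for other integers. Then
$$\omega:=\sum_s(a_{s+1}-a_s)^2=2-2\cos\frac\pi{d+2}\le\frac{\pi^2}{d^2}.$$
By the triangle inequality in $\ell_2$, the even function $\gamma(i)=\sum_sa_sa_{s+i}$ satisfies $0\le1-\gamma(i)\le\omega i^2/2$.

Given $U$, let $K',K''$ be further independent copies of $K$, and let $M_4=\mathbb E(K-K')^4$. Define
$$H=a_S^{-1}\,\mathbb E\big[(K'-K)\,a_{S+K-K'}\mid S,K,U\big].$$
For each integer $z$, exchanging $K$ and $K'$ shows that
$$\mathbb E[H\,\mathbf 1\{S+K=z\}\mid U]=\mathbb E[(K'-K)a_{z-K}a_{z-K'}\mid U]=0.$$
Hence $\mathbb E[H\mid Z]=0$, and
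$$\mathbb E[HS]=-\mathbb E[HK]=\tfrac12\mathbb E\big[(K-K')^2\gamma(K-K')\big]\ge\sigma^2-\omega M_4/4 .$$
Next, $\mathbb EH^2$ is a sum of expected squares indexed by $0\le s\le d$. Extending this sum to all integers, and then using Hölder's inequality,
$$\mathbb EH^2\le\mathbb E\big[(K'-K)(K''-K)\gamma(K'-K'')\big]\le\sigma^2+\omega M_4/2 .$$
It follows that
$$\mathbb E\,\mathrm{Var}(S\mid Z)\ge2\,\mathbb E[HS]-\mathbb EH^2\ge\sigma^2-\omega M_4.$$
By (6), $M_4\le16\,\mathbb EK^4=O(\sigma^2/\tau^2)$. So $(\mu,0)$ is the required certificate. □

*Proof of Theorem 5(a).* The lower bound follows from Lemma 10 with $d=m$, and Lemma 1 with $\eta\to0$. For the upper bound, $Z=s+N$ determines both $s+K$ and $U$. The estimator $s+K-\mathbb E[K\mid U]$ is unbiased with variance $\sigma^2$. If $\delta>0$, we sum it over the groups and apply Lemma 2. If $\delta=0$, then $R^*\le kV\le k\sigma^2$ by Theorem 3. □

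### C.3 Small groups

Let $\delta_d=\delta\sum_{i=0}^{d-1}e^{i\varepsilon}\le d\delta e^{d\varepsilon}$. By group privacy, the ends of a chain of length $d$ are $(d\varepsilon,\delta_d)$-indistinguishable.

**Lemma 11.** *Suppose that $J_d:=\min\{d\tau,\ \delta_d+d^2\varepsilon^2/4\}<1$. For every $0\le v\le\bar v_d:=d^2(1-J_d)/(4J_d)$, there is an $(\varepsilon,\delta)$-certificate of length $d$, value $v$, and norm $2v/d$.*

*Proof.* Let $p_0,p_d$ be densities of the ends of a chain. Put $X=|p_0-p_d|/(p_0+p_d)$ and $t=\tanh(d\varepsilon/2)$. Under the equal mixture of $P_0$ and $P_d$,
$$\mathbb E(X-t)_+=\frac{1-t}2\int\Big((p_0-e^{d\varepsilon}p_d)_++(p_d-e^{d\varepsilon}p_0)_+\Big)\le(1-t)\delta_d .$$
Since $X^2\le t^2+(1+t)(X-t)_+$, we get $\mathbb EX^2\le t^2+\delta_d$. Also, $\mathbb EX$ is the total variation distance between $P_0$ and $P_d$. For $d=1$ the display bounds it by $\tau$, so in general it is at most $d\tau$. Hence $\mathbb EX^2\le J_d$.

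Let $\mu$ be uniform on $\{0,d\}$, let $b(d)=-b(0)=d(1-J_d)/(2J_d)$, and let $\lambda=\mu b$. Then $\|\lambda\|_1=2\bar v_d/d$. The variable $S+b(S)$ takes the values $d/2\pm d/(2J_d)$, so its posterior variance is $d^2(1-X^2)/(4J_d^2)$. By (3),
$$\Phi(\mu,\lambda)\ge\frac{d^2(1-J_d)}{4J_d^2}-\frac{d^2(1-J_d)^2}{4J_d^2}=\bar v_d .$$
Smaller values follow from $\Phi(\mu,c\lambda)\ge c\,\Phi(\mu,\lambda)$ for $c\in[0,1]$. □

**Lemma 12.** *If $\delta>0$ and $m\tau\le\frac1{10}$, then $R^*\le(1+O(m\varepsilon))\,k/I$, where $I=\varepsilon^2+4\delta/m$.*

*Proof.* By Lemma 2, it suffices to estimate $s$ from $Z=s+N$ with no bias and with variance at most $(1+O(m\varepsilon))/I$. The density of $N$ is at most $\tau$, so $w\ge1/(2\tau)\ge5m$. Also, $\tanh(\varepsilon/2)\le\tau\le\frac1{10}$ gives $e^\varepsilon-1\le3\tau$. We combine two estimators.

The first uses the ends of the support. Let
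$$A(Z)=\frac1\delta\sum_{j=1}^m\Big(\mathbf 1\{Z\le j-w\}-e^\varepsilon\mathbf 1\{Z\le j-1-w\}\Big).$$
By (5), the $j$-th summand has mean $\delta$ if $j>s$, and it vanishes otherwise. So $\mathbb EA(Z)=m-s$. Almost surely,
$$\delta A(Z)=\mathbf 1\{Z\le m-w\}-(e^\varepsilon-1)\sum_{j=1}^{m-1}\mathbf 1\{Z\le j-w\}\in[0,1].$$
By symmetry, $A(m-Z)$ lies in $[0,1/\delta]$ and has mean $s$. Therefore $Y_1=\frac12\big(m+A(m-Z)-A(Z)\big)$ is unbiased, with $\mathrm{Var}\,Y_1\le m/(4\delta)$ and $\mathbb E|Y_1-s|\le m$.

For the second, let $G'$ be $[Z]$ clamped to $\{0,\dots,m\}$, and set
$$Y_2=\frac m2+(1-q)\Big(\psi(G')-\frac m2\Big).$$
Since $w\ge m+1$, the law of $G$ is a mixture of the law of $G'$, with weight $1-q$, and of the points $0$ and $m$, with weight $q/2$ each. As $\psi(0)+\psi(m)=m$, the estimator $Y_2$ is unbiased. Moreover $|Y_2-m/2|\le m/2+h\le\chi/\varepsilon$, where $\chi=1+m\varepsilon/2$. So $\mathrm{Var}\,Y_2\le\chi^2/\varepsilon^2$ and $|\mathrm{Cov}(Y_1,Y_2)|\le m\chi/\varepsilon$.

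The unbiased estimator $\big((4\delta/m)Y_1+\varepsilon^2Y_2\big)/I$ thus has variance at most
$$\frac{(4\delta/m)(1+2m\varepsilon\chi)+\varepsilon^2\chi^2}{I^2}\le\frac{1+O(m\varepsilon)}I.\qquad\square$$

### C.4 Proof of Theorem 4

*Proof.* Write $W=(1-\tau)/(\tau^2+\delta/m)$.

We start with the upper bound. A constant estimate gives $R^*\le n^2$. If $\delta=0$ or $m\tau\ge\frac1{10}$, then $\delta/m\le10\tau^2$, and Theorem 5(a) with (6) gives $R^*=O(kW)$. Otherwise $\delta^2\le\delta/m$ and $\tau\le\delta+\varepsilon/2$. So $\tau^2+\delta/m=O(I)$, and Lemma 12 gives $R^*=O(kW)$.

For the lower bound, fix an absolute constant $C_0\ge\max\{1,\sqrt{2C}\}$. If $m\tau\ge C_0$, then Theorem 5(a) and (6) give $R^*\ge kW/48$. If $m\tau<C_0$, we choose $d\le m$ with $d=\Omega(m)$ and $\bar v_d=\Omega(W)$, as follows.

- If $\tau\ge\frac1{10}$, then $m\le10C_0$. Take $d=1$. Since $J_1\le\tau$, we have $\bar v_1\ge(1-\tau)/4\ge W/400$.
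- If $\tau<\frac1{10}$, take $d=\min\{m,\lfloor1/(10\tau)\rfloor\}\ge m/(20C_0)$. Here $\varepsilon\le3\tau$, so $\delta_d\le2d\delta$ and $J_d\le\min\{\frac1{10},\,2d\delta+3d^2\tau^2\}$. This gives $\bar v_d=\Omega(W)$.

Apply Lemma 11 with $v=\min\{\bar v_d,\ kd^2/(64\pi^2)\}$, and then Lemma 1 with $\eta=\frac12$. We obtain
$$R^*\ge\frac{kv}2-\frac{16\pi^2v^2}{d^2}\ge\frac{kv}4=\Omega\big(\min\{kW,n^2\}\big).$$
Finally, for $\varepsilon\le1$ and $\delta\le\frac12$ we have $\tau=\Theta(\varepsilon+\delta)$ and $1-\tau=\Theta(1)$. □

### C.5 Proof of Theorem 5(b)

We first show that pure certificates tolerate a small $\delta$.

**Lemma 13.** *Given an $(\varepsilon,0)$-certificate of length $d$, value $v$ and norm $L$, and any $\eta\in(0,1)$, there is an $(\varepsilon,\delta)$-certificate of length $d$, norm at most $L$, and value $(1-\eta)v-\delta_d(d+2L/\eta)^2$.*

*Proof.* Consider an $(\varepsilon,\delta)$-chain with densities $p_s$. We build an $(\varepsilon,0)$-chain with densities $\tilde p_s$ such that $\mathrm{TV}(p_s,\tilde p_s)\le\delta_s$. Start with $\tilde p_0=p_0$. Given $\tilde p_s$, both
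$$A=\int(p_{s+1}-e^\varepsilon\tilde p_s)_+\qquad\text{and}\qquad B=\int(\alpha\tilde p_s-p_{s+1})_+$$
are at most $\delta+e^\varepsilon\delta_s=\delta_{s+1}$. Clamp $p_{s+1}$ pointwise to $[\alpha\tilde p_s,e^\varepsilon\tilde p_s]$. The result has mass $1-A+B$.

If $A\ge B$, let $\tilde p_{s+1}$ be the convex combination of this result and $e^\varepsilon\tilde p_s$ which has mass one. Then $\int(p_{s+1}-\tilde p_{s+1})_+\le A$. If $A<B$, combine with $\alpha\tilde p_s$ instead, so that $\int(\tilde p_{s+1}-p_{s+1})_+\le B$. This completes the induction.

Now let $\mu'=(1-\eta)\mu+\eta|\lambda|/L$, or $\mu'=\mu$ if $L=0$. Let $\lambda'=(1-\eta)\lambda$. Then $\lambda'=\mu'b$ with $|b|\le L/\eta$, so $S+b(S)$ lies in an interval of length $d+2L/\eta$. By (3), clamping $Y$ to this interval can only decrease $\Phi(\mu',\lambda')$. After clamping, passing to the pure chain changes $\Phi(\mu',\lambda')$ by at most $\delta_d(d+2L/\eta)^2$. On the pure chain, $\Phi(\mu',\lambda')\ge(1-\eta)v$. □

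*Proof of Theorem 5(b).* By passing to subsequences, we may assume that $m\varepsilon\to c\in[0,\infty]$.

*Case $c=0$.* Under either hypothesis, $m(\varepsilon+\delta)\to0$. By (2), $V\sim1/\varepsilon^2$, so $V_\delta\sim1/I$. The upper bound is Lemma 12 if $\delta>0$, and Theorem 3 if $\delta=0$.

For the lower bound, $J_m\le e^{m\varepsilon}m^2I/4\to0$. Hence Lemma 11 applies with $d=m$ and $v=(1-J_m)e^{-m\varepsilon}/I\sim V_\delta$. By Lemma 1,
$$R^*\ge kv\left(1-\eta-\frac{4\pi^2kv}{\eta^2n^2}\right)=(1-\eta-o(1))\,kV_\delta$$
for every fixed $\eta$.

In the remaining cases $c>0$, so $\delta=o(\varepsilon)$. Since $V=\Theta(1/\varepsilon^2)$, we have $V\delta/m\to0$ and $V_\delta\sim V$. Pure protocols are also $(\varepsilon,\delta)$-private, so $R^*\le kV$. Note also that $\delta_d=o(1)$ whenever $d=O(1/\varepsilon)$.

*Case $0<c<\infty$.* Here $kV/n^2=\Theta(1/k)$, so $k\to\infty$. Fix $0<\eta<\min\{1,c\}$, and let $r=\lceil\eta/\varepsilon\rceil$, which is eventually at most $m$. Lemma 9 gives a pure certificate of value $(1-\eta)V$ and norm $O_\eta(1/\varepsilon)$. Lemma 13 turns it into an $(\varepsilon,\delta)$-certificate of value $((1-\eta)^2-o(1))V$, without increasing the norm. By Lemma 1,
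$$R^*\ge\big((1-\eta)^3-o(1)\big)kV-O_\eta(V)=\big((1-\eta)^3-o(1)\big)kV .$$

*Case $c=\infty$.* Fix $\eta\in(0,1)$. Apply Lemma 10 with $\delta=0$ and $d=\lceil\sqrt{C/\eta}\,\coth(\varepsilon/2)\rceil$. This $d$ is $O_\eta(1/\varepsilon)$, and so is eventually at most $m$. We get a pure certificate of norm zero and value $(1-\eta)2\kappa\ge(1-\eta)V$. Lemmas 13 and 1 again give $R^*\ge((1-\eta)^3-o(1))kV$.

Letting $\eta\to0$ in each case completes the proof. □
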